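\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}

\DeclareMathOperator{\prop}{Prop}
\DeclareMathOperator{\poly}{poly}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inst}{\mathcal{I}}
\newcommand{\gapsat}{{\normalfont\scshape Gap-3SAT}}

\allowdisplaybreaks

\title{\bf On the Number of Proportional Agents in House Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many agents can be made proportional efficiently in a house allocation instance that is known to admit a proportional assignment.
For $n$ agents and $n+d$ houses, we show under the randomized Gap Exponential Time Hypothesis that no algorithm with running time $f(d)$ times a polynomial can guarantee an $\omega(1/d)$ fraction of the agents.
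This bound is tight: a randomized algorithm with such a running time achieves the fraction $1/(d+2)$.
We also prove that guaranteeing a $2^{-(\log n)^{1-\eta}}$ fraction is NP-hard for every constant $\eta\in(0,1)$, even if all utilities belong to $\{0,1,2\}$.
\end{abstract}

\section{Introduction}

In \emph{house allocation} \citep{HyllandZe79}, each of $n$ agents is to be given a different house from a set of $m\ge n$ houses.
An agent is \emph{envy-free} if she values her house at least as much as every assigned house, and \emph{proportional} if she values it at least as much as the average assigned house.
Under both notions, the difficulty lies in choosing which $d:=m-n$ houses to leave empty.
Once they are fixed, only a matching problem remains, so both notions can be handled by going through at most $m^d$ possibilities.

For envy-freeness, this enumeration is unnecessary, as \citet{GanSuVo19} showed how to find an envy-free assignment in polynomial time whenever there is one.
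\citet{KamiyamaMaSu21} proved that the largest number of envy-free agents is nevertheless hard to approximate to within $n^{1-\gamma}$ for every constant $\gamma>0$, assuming the Small Set Expansion Hypothesis.
They also introduced proportionality to this setting, and showed that it is NP-complete to decide whether all agents can be proportional.
Subsequent work has concentrated on envy.
For instance, \citet{MadathilMiSe24} and \citet{HosseiniRoSe25} studied the minimization of envy, and \citet{ChooLiSu24} showed that envy can be eliminated with minimum subsidy in polynomial time when $d$ is constant.
To our knowledge, the results of Kamiyama et al.\ remain the strongest hardness results for proportionality, and they leave a wide gap.
On instances that admit a proportional assignment, their NP-completeness theorem does not exclude an efficient algorithm that satisfies all agents but one.
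Nor can hardness for envy-freeness close this gap, since instances with an envy-free assignment are easy.

In this paper, we show that on instances admitting a proportional assignment, it is hard to satisfy even a small fraction of the agents, and we determine how small in terms of $d$.
Assuming the randomized \emph{Gap Exponential Time Hypothesis (Gap-ETH)}, no algorithm whose running time is $f(d)$ times a polynomial can guarantee an $\omega(1/d)$ fraction of proportional agents, whatever the function $f$.
Conversely, we give a randomized algorithm of this kind that makes $n/(d+2)$ agents proportional.
Hence, the gap of $n$ versus $n-1$ can be widened to $n$ versus $O(n/d)$ and, for this class of algorithms, no further.
Assuming only P $\ne$ NP, we then show that no polynomial-time algorithm can guarantee a $2^{-(\log n)^{1-\eta}}$ fraction for any constant $\eta\in(0,1)$, even for utilities in $\{0,1,2\}$.
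Three values are necessary here, because with utilities in $\{0,1\}$ all agents can be satisfied in polynomial time.

Our main reduction uses several earlier ideas.
Splitting a formula into groups of clauses is standard in work on Gap-ETH \citep{ChalermsookCyKo17}, and creating a gap with a random graph of threshold density is due to \citet{Lin18}.
\citet{ManurangsiRuSc21} derived tight parameterized inapproximability from graphs whose small subgraphs are all sparse, which they obtained from a planted clique assumption.
We start from a worst-case assumption and work with a condition on triangles in addition to sparsity.

\section{Preliminaries}

We write $[k]:=\{1,\dots,k\}$, and $w(Z):=\sum_{z\in Z}w(z)$ for a real-valued function $w$ and a finite set $Z$.
An instance $\inst$ consists of a set $A$ of $n$ agents, a set $H$ of $m\ge n$ houses, and a rational utility $u_a(h)\ge 0$ for each $a\in A$ and $h\in H$.
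Its length in binary encoding is denoted by $|\inst|$.
We use the following terms.
\begin{itemize}
\item The number of \emph{spare houses} is $d:=m-n$.
\item The utilities are \emph{ternary} if they all belong to $\{0,1,2\}$.
\item An \emph{assignment} is an injection $\phi\colon A\to H$.
Agent $a$ is \emph{proportional} in $\phi$ if $u_a(\phi(a))\ge u_a(\phi(A))/n$.
The number of such agents is $\prop(\phi)$, and $\phi$ is \emph{proportional} if $\prop(\phi)=n$.
\end{itemize}
If $D:=H\setminus\phi(A)$ is the set of unassigned houses, then $a$ is proportional exactly when
\begin{equation}\label{eq:prop}
n\cdot u_a(\phi(a))+u_a(D)\ge u_a(H).
\end{equation}
Randomized algorithms are required to succeed with probability at least $2/3$.

\section{General Utilities}

We begin with the lower bound in terms of $d$, for which we reduce from \gapsat$(\varepsilon,\Delta)$.
The input to this problem is a 3-CNF formula with $M$ clauses in which each variable appears in at most $\Delta$ clauses.
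It is a YES instance if it is satisfiable, and a NO instance if every truth assignment violates at least $\varepsilon M$ clauses.
Randomized Gap-ETH \citep{Dinur16,ManurangsiRa17} asserts that for some constants $\varepsilon,\delta\in(0,1)$ and $\Delta$, no randomized algorithm solves this problem in time $O(2^{\delta M})$.
(The bound on occurrences is without loss of generality, by the linear-size reduction of \citet{PapadimitriouYa91}.)

\begin{theorem}\label{thm:main}
Assume randomized Gap-ETH.
For every constant $c\ge1$, there is a constant $K$ such that the following holds for infinitely many fixed values of $d$.
No randomized $O(|\inst|^c)$-time algorithm can, given an instance $\inst$ with $d$ spare houses, distinguish between the case that a proportional assignment exists and the case that $\prop(\phi)\le Kn/d$ for every assignment $\phi$.
\end{theorem}

The constant hidden in $O(|\inst|^c)$ may depend on $d$, whereas $K$ does not.
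Since $\prop(\phi)$ can be computed in polynomial time, we obtain the following.

\begin{corollary}\label{cor:main}
Assume randomized Gap-ETH, and let $f$ and $g$ be any functions with $g(d)\to\infty$.
No randomized algorithm with running time $f(d)\cdot\poly(|\inst|)$ finds an assignment $\phi$ with $\prop(\phi)\ge \min\{1,g(d)/d\}\cdot n$ in every instance that admits a proportional assignment and has $d\ge1$ spare houses.
\end{corollary}

Theorem~\ref{thm:main} rests on the following reduction.
Its key feature is that the exponent of the running time and the loss $Cq^4$ are both governed by $q$, while $d$ can be arbitrarily larger than $q$.

\begin{lemma}[Reduction]\label{lem:reduction}
For all $\varepsilon\in(0,1)$ and $\Delta\ge1$, there exist a constant $C$ and a randomized reduction as follows.
The input consists of an instance of \gapsat$(\varepsilon,\Delta)$ with $M$ clauses, a prime $q$, and an integer $s$ such that $d:=q+q^2+\dots+q^s$ satisfies $Cq^4\le d\le M^{1/5}$.
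The reduction runs in time $2^{CM/q}$ and outputs a house allocation instance with $d$ spare houses.
With probability at least $0.9$:
\begin{enumerate}
\item If the formula is a YES instance, then a proportional assignment exists.
\item If the formula is a NO instance, then $\prop(\phi)\le Cq^4n/d$ for every assignment $\phi$.
\end{enumerate}
\end{lemma}

We first derive the theorem from the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\varepsilon,\delta,\Delta$ from Gap-ETH and $C$ from Lemma~\ref{lem:reduction}.
Choose a prime $q\ge cC/\delta$, and let $K:=Cq^4$.
Consider any of the infinitely many numbers $d=q+\dots+q^s$ that exceed $K$, and suppose that an algorithm as in the theorem exists for this $d$.
By repetition, we may assume that it succeeds with probability $0.9$.
Running it on the output of the reduction solves \gapsat$(\varepsilon,\Delta)$ for all $M\ge d^5$, with probability at least $0.8$ and in time $O(2^{cCM/q})=O(2^{\delta M})$.
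Smaller formulas have constant size, so this contradicts Gap-ETH.
\end{proof}

Both of our reductions produce a system of linear inequalities, which the next lemma turns into a house allocation instance.
We say that a function $w$ \emph{accepts} a set $Z$ if $w(Z)\ge1$.

\begin{lemma}\label{lem:embed}
Let $X$ be a finite set, let $d$ and $W$ be positive integers, and let $w_1,\dots,w_{n_0}\colon X\to\{-W,\dots,W\}$ satisfy $w_j(X)=1$ for all $j$.
In polynomial time, we can construct an instance with $n_0+|X|$ agents, $d$ spare houses, and utilities in $\{0,\dots,2W\}$ that has the following properties.
\begin{enumerate}
\item Suppose that $Z\subseteq X$ has size $d$, and that the indices $j$ for which $w_j$ does not accept $Z$ can be matched to distinct elements $h\in X\setminus Z$ with $w_j(h)=W$.
Then a proportional assignment exists.
\item If every $Z\subseteq X$ with $|Z|\le d$ is accepted by at most $n_1$ of the functions, then $\prop(\phi)\le n_1+2|X|$ for every assignment $\phi$.
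\end{enumerate}
\end{lemma}

\begin{proof}
The houses are the elements of $X$ together with $n_0+d$ \emph{plain} houses.
For each $j\in[n_0]$, there is a \emph{test agent} with utility $W+w_j(h)$ for $h\in X$ and utility $W$ for each plain house.
There are also $|X|$ \emph{indifferent agents}, who have utility $W$ for every house and are therefore always proportional.

Let $Z$ be the set of unassigned houses in $X$.
The average utility of test agent $j$ for the assigned houses is $W+(1-w_j(Z))/n$.
Thus, if she holds a plain house, she is proportional exactly when $w_j$ accepts $Z$.
The second property follows because at most $|X|$ test agents hold a house that is not plain.

For the first property, leave $Z$ unassigned, and give plain houses to the test agents whose functions accept $Z$.
Give each other test agent her matched house, for which she has the highest possible utility $2W$.
The remaining $|X|$ houses go to the indifferent agents.
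\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $\gamma:=1/\lceil 15\Delta/\varepsilon\rceil$, $k:=q^s$, and $r:=k/q$, and note that $k\le d<2k$.
Hidden constants in this proof depend only on $\varepsilon$ and $\Delta$.
The constant $C$ is chosen last, so the condition $d\ge Cq^4$ lets us assume that $r$, $k$, and $d$ are sufficiently large.

The reduction has three steps.
We first build a graph, then take some of its cliques as houses, and finally sample the agents.

\begin{claim}\label{cl:graph}
In time $2^{O(M/k)}$, we can sample a graph $G$, properly colored with $k$ colors, that satisfies the following conditions with probability at least $0.95$.
\begin{description}
\item[(G1)] For a YES instance, $G$ has a clique of size $k$.
\item[(G2)] Every subgraph of $G$ with at most $d^2$ vertices has average degree at most $(1+\gamma)k$.
\item[(G3)] For a NO instance, every subgraph $F$ of $G$ with at most $d^2$ vertices and at least one edge has an edge $xy$ such that the common neighbors of $x$ and $y$ in $F$ have fewer than $(1-\gamma)k$ distinct colors.
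\end{description}
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:graph}]
Call two distinct clauses \emph{linked} if they share a variable.
Put each clause into one of $k$ groups, independently and uniformly at random.
We require that every group has at most $2M/k$ clauses, and that there are at most $4\Delta M/k^2$ linked pairs between any two distinct groups.

The size of a group has mean $M/k$ and variance at most $M/k$.
There are at most $3\Delta M/2$ linked pairs, and each shares a clause with at most $6\Delta$ linked pairs, itself included.
So the number of linked pairs between two given groups has mean at most $3\Delta M/k^2$ and variance at most $18\Delta^2M/k^2$.
By Chebyshev's inequality and a union bound, the requirement fails with probability at most $10k^4/M\le 10/k$.
In that event we output the empty graph.

Otherwise, let
\[
N:=2^{k\lceil 6M/k^2\rceil},\qquad Q:=N^{2/\gamma},\qquad p:=Q^{-2/k}.
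\]
The vertices of color $c$ are the triples $(c,\alpha,i)$, where $\alpha$ is a truth assignment to the variables of group $c$ that satisfies all of its clauses, and $i\in[Q]$.
There are at most $NQ=2^{O(M/k)}$ vertices of each color.
Whenever two vertices have different colors and their truth assignments agree on all shared variables, we join them independently with probability $p$.

For (G1), fix a satisfying assignment of the formula, and consider the $kQ$ vertices given by its restrictions.
The number of $k$-cliques among them has mean $Q^kp^{\binom k2}=Q$.
Its variance divided by the square of its mean is at most
\[
\sum_{j=2}^k\binom kj Q^{-j}p^{-\binom j2}=\sum_{j=2}^k\binom kjQ^{-j(k-j+1)/k}\le \frac{2^k}{Q},
\]
which bounds the probability that (G1) fails.
By a union bound over vertex sets and edge sets, (G2) fails with probability at most
\[
\sum_{v=1}^{d^2}(kNQ)^v\,2^{v^2}\,p^{(1+\gamma)kv/2}=\sum_{v=1}^{d^2}\left(\frac{k2^v}{N}\right)^v.
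\]
Since $Q\ge N\ge 2^{6d^4}$, the three failure probabilities sum to less than $0.05$.

It remains to deduce (G3) from (G2).
Suppose that $F$ is a counterexample, and delete its isolated vertices.
By (G2), some vertex of $F$ has a nonempty neighborhood $Y$ in $F$ with $|Y|\le(1+\gamma)k$.
By the choice of $F$, every $y\in Y$ has neighbors in $Y$ of at least $(1-\gamma)k$ colors.
Form $Y'\subseteq Y$ by keeping one vertex of each color that occurs in $Y$.
Then $(1-\gamma)k\le|Y'|\le k$ and $|Y\setminus Y'|\le2\gamma k$.
Hence, every vertex of $Y'$ has at least $(1-3\gamma)k$ neighbors and at most $3\gamma k$ non-neighbors in $Y'$.

Give each variable the value that it has in some vertex of $Y'$, or an arbitrary value if no vertex of $Y'$ assigns it.
The groups not represented in $Y'$ contain at most $2\gamma M$ clauses.
Any other violated clause belongs to the group of some $y\in Y'$, and has a variable whose value came from a vertex $y'\in Y'$ that disagrees with $y$.
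Then $y$ and $y'$ are not adjacent, and the clause is linked to a clause in the group of $y'$.
The number of violated clauses is therefore at most
\[
2\gamma M+k\cdot3\gamma k\cdot\frac{4\Delta M}{k^2}\le14\gamma\Delta M<\varepsilon M,
\]
which is impossible for a NO instance.
\end{proof}

For the second step, identify the colors with the points of $\mathbb{F}_q^s$.
This space has exactly $d$ affine hyperplanes, each hyperplane has $r$ points, and each point lies in $d/q$ hyperplanes.
For a hyperplane $I$, let $X_I$ be the set of cliques of $G$ whose set of colors is exactly $I$, and let $X_0:=\bigcup_IX_I$.
We have
\[
|X_0|\le d\cdot\big(2^{O(M/k)}\big)^r=2^{O(M/q)},
\]
and $X_0$ can be listed within the same time bound.

A $k$-clique of $G$ contains one member of each $X_I$, and each of its vertices is used by $d/q$ of these members.
The next claim shows that for a NO instance, the average vertex is used by only $O(q^3)$ hyperplanes, no matter how large $d$ is.

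\begin{claim}\label{cl:overlap}
Suppose that the formula is a NO instance and that {\normalfont(G2)} and {\normalfont(G3)} hold.
Let $Z\subseteq X_0$ with $|Z|\le d$.
Let $V_I$ be the union of the cliques in $Z\cap X_I$, and let $V:=\bigcup_IV_I$.
Then
\[
\sum_I|V_I|\le 2^{14}\gamma^{-4}q^3\,|V|.
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:overlap}]
Let $F$ be the graph on $V$ formed by the edges of the cliques in $Z$, and note that $|V|\le dr\le d^2$.
Order the edges of $F$ by repeatedly removing an edge provided by (G3).
For an edge $xy$, let $T(xy)$ be the set of colors of the vertices $z$ for which $xz$ and $yz$ are edges of $F$ that both come after $xy$.
Then $|T(xy)|<(1-\gamma)k$.
Say that a hyperplane $I$ \emph{owns} $xy$ if $|T(xy)\cap I|\ge(1-\gamma/2)r$.

First, each edge has few owners.
A uniformly random hyperplane $I$ contains a given point with probability $1/q$, and two given points with probability $\frac{r(r-1)}{k(k-1)}\le1/q^2$.
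So $|T(xy)\cap I|$ has mean less than $(1-\gamma)r$ and variance at most $r$.
By Chebyshev's inequality, the number of owners of $xy$ is at most $4d/(\gamma^2r)\le8q/\gamma^2$.

Second, $I$ owns many edges of each clique $\kappa\in Z\cap X_I$.
Let $\theta:=\lfloor\gamma r/8\rfloor$.
For $x\in\kappa$, let $\tau(x)$ be the position in our order of the $(2\theta)$-th earliest edge of $\kappa$ at $x$.
Let $S$ consist of $\theta$ vertices of $\kappa$ with the smallest values of $\tau$.
For each $x\in S$, among the $2\theta$ earliest edges of $\kappa$ at $x$, select $\theta$ whose other endpoint is outside $S$.
A selected edge $xy$ with $x\in S$ has position at most $\tau(x)\le\tau(y)$.
Thus, at each of its endpoints, at most $2\theta-1$ edges of $\kappa$ precede it.
It follows that
\[
|T(xy)\cap I|\ge r-2-2(2\theta-1)=r-4\theta\ge(1-\gamma/2)r,
\]
so $I$ owns $xy$.
There are $\theta^2$ selected edges, and each vertex of $\kappa$ lies on at most $\theta$ of them.
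Consequently, every $z\in V_I$ forms a triangle of $F$ with at least $\theta(\theta-1)\ge(\gamma r/16)^2$ edges owned by $I$.

Third, $F$ has few triangles.
By (G2), we can delete the vertices of $F$ one by one so that each has degree at most $2k$ when it is deleted.
Hence, $F$ has at most $2k^2|V|$ triangles.

Now count the triples $(I,z,xy)$ such that $I$ owns $xy$ and $xyz$ is a triangle of $F$.
The three observations give
\[
\left(\frac{\gamma r}{16}\right)^2\sum_I|V_I|\le\frac{8q}{\gamma^2}\cdot3\cdot2k^2|V|,
\]
and the claim follows from $k=qr$.
\end{proof}

For the third step, we define a random function $w\colon X_0\to\mathbb{Z}$.
Fix a hyperplane $I_0$, and let $B:=2d^3$.
For every vertex $x$ of $G$, choose a \emph{level} $\ell(x)\in[d^3]$ and a hyperplane $I(x)$ containing the color of $x$.
All choices are uniform and independent.
For $\kappa\in X_I$, let
\begin{equation}\label{eq:weight}
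w(\kappa):=\ind[I=I_0]+\sum_{x\in\kappa}B^{\ell(x)}\left(\frac dq\cdot\ind[I(x)=I]-1\right).
\end{equation}
Let $X$ consist of $X_0$ and $d^2$ further \emph{offset} elements, and let $n_0:=d^2|X|$.
Draw $n_0$ independent copies $w_1,\dots,w_{n_0}$ of $w$.
Associate each copy with one offset element, using each offset element $|X|$ times.
Extend $w_j$ to $X$ by giving it the value $1-w_j(X_0)$ on its own offset element and $0$ on the others, so that $w_j(X)=1$.
We output the instance of Lemma~\ref{lem:embed}, where $W$ is the largest absolute value taken by the functions.
All numbers have $\poly(M)$ bits, so the total running time is $2^{O(M/q)}$.

We now verify the two properties, assuming that $G$ satisfies (G1)--(G3).
\begin{enumerate}
\item For a YES instance, take a $k$-clique of $G$, and let $Z$ consist of its restrictions to the $d$ hyperplanes.
Each vertex $x$ of the clique lies in $d/q$ members of $Z$, exactly one of which belongs to $X_{I(x)}$.
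When we sum \eqref{eq:weight} over $Z$, the terms involving $x$ therefore cancel.
Hence, $w_j(Z)=1$ for all $j$, and Lemma~\ref{lem:embed} yields a proportional assignment.

\item For a NO instance, fix $Z\subseteq X_0$ with $|Z|\le d$, and define $V_I$ and $V$ as in Claim~\ref{cl:overlap}.
We bound the probability that $w$ accepts $Z$.
The empty set is never accepted, so assume that $Z\ne\emptyset$.

Suppose that the highest level in $V$ is attained by a unique vertex $x$, and that $x\notin V_{I(x)}$.
Then $x$ contributes at most $-B^{\ell(x)}$ to $w(Z)$.
There are at most $d^2$ occurrences of other vertices in members of $Z$, and each contributes at most $dB^{\ell(x)-1}$.
Thus,
\[
w(Z)\le d+(d^3-B)B^{\ell(x)-1}\le0.
\]
The highest level is tied with probability at most $|V|/d^3\le1/d$.
Given that it is not tied, the vertex $x$ is uniform in $V$ and is independent of the choices of hyperplanes.
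By Claim~\ref{cl:overlap},
\[
\Pr[w\text{ accepts }Z]\le\frac1d+\frac qd\cdot\frac{\sum_I|V_I|}{|V|}\le\beta:=\frac{1+2^{14}\gamma^{-4}q^4}{d}.
\]
By the Chernoff bound, more than $2\beta n_0$ of the copies accept $Z$ with probability at most $e^{-\beta n_0/3}\le e^{-d|X|/3}$.
There are at most $2^{|X|}$ choices of $Z$, so with probability at least $0.95$ this happens for none of them.

Finally, consider any $Z\subseteq X$ with $|Z|\le d$.
At most $d|X|=n_0/d$ functions have their offset element in $Z$, and all others satisfy $w_j(Z)=w_j(Z\cap X_0)$.
By Lemma~\ref{lem:embed}, every assignment $\phi$ has
\[
\prop(\phi)\le2\beta n_0+\frac{n_0}{d}+\frac{2n_0}{d^2}\le\frac{Cq^4n}{d},
\]
provided that $C$ is large enough.
\end{enumerate}
The total failure probability is at most $0.1$, as required.
\end{proof}

The same reduction gives a slightly weaker bound from the ordinary randomized Exponential Time Hypothesis (ETH), which states that for some $\delta>0$, no randomized algorithm solves 3SAT with $N$ variables in time $O(2^{\delta N})$.

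\begin{corollary}
Assume randomized ETH.
There is a constant $b$ such that no randomized polynomial-time algorithm finds an assignment $\phi$ with $\prop(\phi)\ge n(\log d)^b/d$ in every instance that admits a proportional assignment and has sufficiently large $d$.
\end{corollary}

\begin{proof}
By the sparsification lemma \citep{ImpagliazzoPaZa01} and the quasilinear-size PCP theorem of \citet{Dinur07}, ETH implies that for some constants $\varepsilon,\Delta,b_0$, no randomized algorithm solves \gapsat$(\varepsilon,\Delta)$ in time $O(2^{M/(\log M)^{b_0}})$.
Apply Lemma~\ref{lem:reduction} with a prime $q=\Theta((\log M)^{b_0+1})$ and the largest $s$ for which $d\le M^{1/5}$.
Then $d\ge M^{1/5}/(2q)$, so $Cq^4<(\log d)^{4b_0+5}\le d$ for large $M$.
An algorithm as in the statement with $b:=4b_0+5$ would thus solve \gapsat$(\varepsilon,\Delta)$ in time $2^{O(M/q)}$, a contradiction.
\end{proof}

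Next, we show that the order $1/d$ in Corollary~\ref{cor:main} is the best possible.
The algorithm uses color-coding \citep{AlonYuZw95} and the standard convergence argument for the perceptron \citep{Novikoff62}.

\begin{theorem}\label{thm:alg}
There is a randomized algorithm with running time $(d+2)^{O(d)}\cdot\poly(|\inst|)$ that, given any instance admitting a proportional assignment, finds an assignment $\phi$ with $\prop(\phi)\ge n/(d+2)$.
\end{theorem}

\begin{proof}
If $d=0$ or $n<(d+2)^3$, we find a proportional assignment by trying all $\binom md=(d+2)^{O(d)}$ sets of unassigned houses and solving a matching problem for each.
So assume that $d\ge1$ and $n\ge(d+2)^3$, and fix a proportional assignment $\phi^*$ for the analysis.

Put each house into one of the sets $H_1,\dots,H_d$, independently and uniformly at random.
With probability $d!/d^d\ge e^{-d}$, each $H_i$ contains exactly one house that is unassigned in $\phi^*$.
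We describe a polynomial-time procedure that succeeds with probability at least $1/n$ for such a partition.
It then suffices to run the procedure on $O(ne^d)$ independent partitions, abandoning any run in which a step cannot be carried out, and to keep the best result.

Call a tuple $(h_0,\dots,h_d)\in H\times H_1\times\dots\times H_d$ \emph{good} for agent $a$ if
\begin{equation}\label{eq:good}
n\cdot u_a(h_0)+u_a(h_1)+\dots+u_a(h_d)\ge u_a(H).
\end{equation}
A \emph{proposal} consists of an assignment $\phi$, houses $g_i\in H_i$ for $i\in[d]$, and a good tuple $(h^a_0,\dots,h^a_d)$ for each agent $a$.
These parts need not be related to one another.
Writing $g^a_0:=\phi(a)$ and $g^a_i:=g_i$ for $i\in[d]$, define the \emph{discrepancy} $\xi$ of the proposal by
\[
\xi(a,i,h):=\ind[h^a_i=h]-\ind[g^a_i=h]\qquad\text{for }a\in A,\ 0\le i\le d,\ h\in H.
\]
We always have $\|\xi\|_2^2\le2n(d+1)$.
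By \eqref{eq:prop}, the assignment $\phi^*$ gives a proposal with $\xi=0$.

We compute $R:=mn^2(d+1)^2$ proposals in turn.
Each one minimizes $\langle\sigma,\xi\rangle$, where $\sigma$ is the sum of the previous discrepancies.
The parts of a proposal can be optimized separately: $\phi$ by weighted matching, each $g_i$ by enumeration, and each good tuple by dynamic programming.
For the last task, we store, for every $i$ and every value of $\sum_{j\le i}\sigma(a,j,h_j)$, the largest possible sum of the first $i+1$ terms on the left of \eqref{eq:good}.
This takes polynomial time because the entries of $\sigma$ are integers of absolute value at most $R$.

The minimum is at most $0$, so each proposal increases $\|\sigma\|_2^2$ by at most $2n(d+1)$.
By the Cauchy--Schwarz inequality, the final sum satisfies
\[
\|\sigma\|_1\le\sqrt{n(d+1)m}\cdot\sqrt{2n(d+1)R}\le2R.
\]
Denote the houses in the $t$-th proposal by $h^a_i(t)$ and $g^a_i(t)$.
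For a uniform $t\in[R]$, the total variation distances between $h^a_i(t)$ and $g^a_i(t)$, summed over all $a$ and $i$, equal $\|\sigma\|_1/(2R)\le1$.

Draw $t_0,\dots,t_d\in[R]$ independently and uniformly.
For an agent $a$, consider the $d+1$ tuples
\[
\big(h^a_0(t_j),\,h^a_1(t_{j+1}),\,\dots,\,h^a_d(t_{j+d})\big),\qquad j=0,\dots,d,
\]
where the subscripts of $t$ are taken modulo $d+1$.
Their left-hand sides in \eqref{eq:good} have the same sum as those of $a$'s good tuples in the proposals $t_0,\dots,t_d$.
Hence, at least one of them is good.
As they are identically distributed, the tuple with $j=0$ is good with probability at least $1/(d+1)$.

The total variation distance between two product distributions is at most the sum of the distances between their factors.
Therefore, the number of agents $a$ for whom $(g^a_0(t_0),\dots,g^a_d(t_d))$ is good has expectation at least $n/(d+1)-1$.
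This number never exceeds $n$, so it is at least $n/(d+1)-2$ with probability at least $1/n$.

Take $\phi$ from proposal $t_0$ and $g_i$ from proposal $t_i$, and let $D:=\{g_1,\dots,g_d\}$.
Since the sets $H_i$ are disjoint, $|D|=d$.
At most $d$ agents hold a house of $D$ in $\phi$; move them to unassigned houses outside $D$.
The set of unassigned houses is now exactly $D$.
By \eqref{eq:prop}, every agent who has a good tuple and was not moved is proportional.
In the event above, there are at least
\[
\frac{n}{d+1}-2-d\ge\frac{n}{d+2}
\]
such agents, where the inequality holds because $n\ge(d+2)^3$.
\end{proof}

\section{Ternary Utilities}

The instances in Theorem~\ref{thm:main} use many different utility values.
At the other extreme, \citet{KamiyamaMaSu21} observed that proportionality coincides with envy-freeness for utilities in $\{0,1\}$, so in that case the algorithm of \citet{GanSuVo19} finds a proportional assignment whenever one exists.
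We now show that a third value already makes it NP-hard to satisfy any constant fraction of the agents.
In this section, $d$ grows with the instance.

\begin{theorem}\label{thm:ternary}
For every constant $\eta\in(0,1)$, given an instance with ternary utilities, it is NP-hard to distinguish between the case that a proportional assignment exists and the case that $\prop(\phi)\le n/2^{(\log n)^{1-\eta}}$ for every assignment $\phi$.
\end{theorem}

\begin{proof}
We use the following theorem of \citet{DinurFiKi11}; see also \citet[Theorem~1.5]{DinurHaKi15}.
There exist a constant $t$, depending on $\eta$, and a polynomial-time reduction that maps a SAT instance of length $N$ to a collection $E$ of constraints, each on at most $t$ variables.
The variables range over an alphabet of size $\poly(1/\delta)$, where $\delta:=2^{-(\log N)^{1-\eta/2}}$.
If the SAT instance is satisfiable, then all constraints can be satisfied simultaneously.
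Otherwise, at most a $\delta$ fraction of them can.

We may assume that $N$ is large and that $t$ is a power of two.
Let $K$ be the largest power of two with $K(2t^2K^2)^t\le1/\delta$, and let $\lambda:=2t^2K^2$.

A \emph{label} is a pair consisting of a variable and a value.
Using affine maps over a field of characteristic two, construct a polynomial-size list $\mathcal{M}$ of sets of labels such that a uniformly random member of $\mathcal{M}$ contains each label with probability $1/(tK)$, and these events are pairwise independent.
Let $X_0$ be the set of pairs $(e,\alpha)$, where $e\in E$ and $\alpha$ is a satisfying assignment to the variables of $e$.
We view $\alpha$ as a set of at most $t$ labels.
Let $d:=|E|$ and $b:=|\mathcal{M}|\cdot(|X_0|+1)$.

For each $e\in E$, we create $K$ \emph{groups} of $Kb$ functions each, so there are $n_0=K^2|E|b$ functions in total.
Each function has a member of $\mathcal{M}$ as its set of \emph{marked} labels, and within a group all members of $\mathcal{M}$ are used equally often.
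The set $X$ consists of $X_0$, a separate \emph{pool} of $b$ elements for each group, and $2b$ offset elements.
A function $w$ in a group of $e$ is defined on $X_0$ by
\[
w(e',\alpha):=
\begin{cases}
-1 & \text{if $\alpha$ contains a marked label whose variable appears in $e$};\\
1 & \text{if $\alpha$ contains no such label and $e'=e$};\\
0 & \text{otherwise}.
\end{cases}
\]
It takes the value $1$ on the pool of its own group, the value $-1$ on exactly $w(X_0)+b-1$ offset elements, and the value $0$ elsewhere.
This is possible because $0\le w(X_0)+b-1\le2b$, and it ensures that $w(X)=1$.

We apply Lemma~\ref{lem:embed} with $W=1$.
The utilities are ternary, and the reduction runs in polynomial time.
Note also that $|X|\le(K|E|+3)b\le4n_0/K$.

($\Rightarrow$) Suppose that some assignment to the variables satisfies all constraints, and let $Z\subseteq X_0$ consist of its $d$ restrictions to the constraints.
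A function in a group of $e$ has $w(Z)=1$ unless it marks one of the at most $t$ labels that this assignment gives to the variables of $e$.
So at most a $1/K$ fraction of each group, that is, at most $b$ functions, fail to accept $Z$.
These functions can be matched to the pool of their group, and Lemma~\ref{lem:embed} yields a proportional assignment.

($\Leftarrow$) Suppose that at most a $\delta$ fraction of the constraints can be satisfied.
Fix $Z\subseteq X$ with $|Z|\le d$, and let $Z_0:=Z\cap X_0$.
The set $Z$ meets the pools of at most a $1/K$ fraction of the groups, and every function in the other groups has $w(Z)\le w(Z_0)$.
For $e\in E$, let $z_e$ be the number of elements of the form $(e,\alpha)$ in $Z_0$.
Let $L_e$ be the set of labels that occur in some element of $Z_0$ and whose variable appears in $e$.
Every constraint $e$ falls under one of the following cases.
\begin{itemize}
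\item $z_e=0$.
No function in a group of $e$ accepts $Z_0$.
\item $z_e>K$.
Since $|Z_0|\le|E|$, this holds for at most a $1/K$ fraction of the constraints.
\item $1\le z_e\le K$ and $|L_e|\le\lambda$.
We apply the usual random decoding of lists: independently for each variable that occurs in $Z_0$, choose one of its labels occurring in $Z_0$ uniformly at random.
This satisfies $e$ with probability at least $\lambda^{-t}$.
Hence, this case holds for at most a fraction $\lambda^t\delta\le1/K$ of the constraints.
\item $1\le z_e\le K$ and $|L_e|>\lambda$.
For a random function in a group of $e$, the number of marked labels in $L_e$ has mean $\mu>2tK$ and variance at most $\mu$.
By Chebyshev's inequality, it is less than $tK$ with probability at most $4/\mu\le2/K$.
When it is at least $tK$, at least $K$ elements of $Z_0$ have value $-1$, since each element contains at most $t$ labels.
Then $w(Z_0)\le z_e-K\le0$.
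\end{itemize}
In total, at most $5n_0/K$ functions accept $Z$.
By Lemma~\ref{lem:embed}, every assignment $\phi$ has
\[
\prop(\phi)\le\frac{5n_0}{K}+2|X|\le\frac{13n}{K}.
\]
Since $\log K=\Theta((\log N)^{1-\eta/2})$ and $n\le\poly(N)$, this is at most $n/2^{(\log n)^{1-\eta}}$ for large $N$.
\end{proof}

We remark that the Sliding Scale Conjecture \citep{BellareGoLu93} would allow us to take $\delta=1/N$ in this proof while keeping $t$ constant.
Under that conjecture, the bound in Theorem~\ref{thm:ternary} therefore improves to $n^{1-c}$ for some constant $c>0$.

\section{Concluding Remarks}

We have shown that when a proportional assignment exists, the best fraction of proportional agents that can be guaranteed in randomized time $f(d)\cdot\poly(|\inst|)$ has order $1/d$, assuming randomized Gap-ETH.
Several questions are left open.
\begin{itemize}
\item The running time in Theorem~\ref{thm:alg} is polynomial when $d=O(\log m/\log\log m)$, but not in general.
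Can an $\Omega(1/d)$ fraction be guaranteed in polynomial time for all $d$?
\item What is the best guarantee in terms of $d$ under ternary utilities?
\item What is the best polynomial-time guarantee in terms of $n$ alone?
In particular, does Theorem~\ref{thm:ternary} hold with the bound $n^{1-c}$ without the Sliding Scale Conjecture?
\end{itemize}

\end{document}
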